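# On the Information Loss of Symmetrizing and Mixing Max-Log L-values

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how far the known inequalities between the information rates of bit-interleaved coded modulation (BICM) with max-log L-values can be sharpened. The setting is the Gaussian channel with $M=2^m\ge4$ equiprobable points on the real line. We first settle two questions left open by Ivanov *et al.*, at every signal-to-noise ratio (SNR). Symmetrization strictly reduces the mutual information of a bit position unless the constellation is symmetric and its mirror points carry opposite bits. Mixing strictly reduces the BICM mutual information for every constellation and labeling. We then construct unequally spaced constellations that determine, as $m\to\infty$, all attainable values of two families of rates normalized by $m$. Within each family, the known inequalities are the only constraints. In particular, symmetrization and mixing can each cost $m-o(m)$ bits even when the max-log approximation itself costs $o(m)$ bits. The construction works at any finite number of suitably chosen SNRs simultaneously. It shows that raising the SNR can lower the max-log rates from $m-o(m)$ to $o(m)$ bits.

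**Index Terms**—Bit-interleaved coded modulation, channel mixing, channel symmetrization, generalized mutual information, max-log approximation.

## I. Introduction

In bit-interleaved coded modulation (BICM) [2], [3], a binary decoder sees a nonbinary channel through one L-value per coded bit. Practical demappers usually compute these values with the max-log approximation, which keeps only the closest constellation point for each value of the bit.

Several rates describe such a receiver. The generalized mutual information (GMI) was applied to BICM in [4]. The mutual information (MI) of approximate L-values is achievable after a scalar correction [5], and scaling each bit position separately leads to the harmonized GMI [6]. To simplify the analysis, the bit channels are also commonly *symmetrized* by random bit flips [3], [7], or *mixed* into one channel by a random choice of position. For exact L-values, all of the resulting rates coincide.

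Ivanov *et al.* [1] compared these rates for max-log L-values and one-dimensional constellations. They showed that, for $M\ge4$, the approximation is lossless only for symmetric Gray-labeled 4-ary pulse-amplitude modulation (PAM). They also ordered the rates by a system of inequalities, and expressed the cases of equality for symmetrization and mixing in terms of the correction functions. On numerical evidence, they suggested that symmetrization is lossy whenever the bit channel is not already output-symmetric [1, Sec. V-A], and that mixing is always lossy [1, Sec. V-B]. Both statements were left open.

Related work evaluates suboptimal demappers numerically [8], optimizes their correction [9], develops mismatched decoding for general channels [10], and studies the loss from ignoring dependence between bits [11]. To our knowledge, neither statement has been proved, and the attainable gaps between the rates have not been characterized.

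In this paper, we prove both statements for every one-dimensional constellation and every signal-to-noise ratio (SNR) (Theorems 1 and 2). The proofs use the piecewise Gaussian form of the L-value densities [12]. They also use analytic continuation and the comparison of dominant exponentials, which were applied to L-values in [1]. The latter idea goes back at least to Teicher's work on finite mixtures [13].

We then show that, to first order in the number of bits per symbol, nothing can be added to the inequalities within either of two families of rates (Theorem 3). Every vector that satisfies them is approached by some sequence of labeled constellations. Moreover, the only constraint linking different SNRs is that the MI of *exact* L-values cannot decrease. Large gaps are easy to obtain when the channel and the metric can be chosen freely. Here the noise is Gaussian, the metric is dictated by the geometry, and all bit positions share one constellation. Our constellations are far from equally spaced, and the SNRs are chosen together with them.

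### A. Notation

We write $[n]=\{1,\dots,n\}$ and $\mathcal B=\{0,1\}$. For a bit $b$, let $\bar b=1-b$ and $\check b=2b-1$. Vectors are bold, $\boldsymbol e_i$ is the $i$th unit vector, and $\oplus$ is addition modulo 2. Information is measured in bits, $\log$ is the natural logarithm, and $H_2$ is the binary entropy function. Results of [1] are numbered as in its arXiv version.

## II. System Model

### A. Modulator and Channel

Independent uniform bits $B_1,\dots,B_m$, with $m\ge2$, are mapped one-to-one to a point $X$ of a constellation $\mathcal S=\{a_1<\dots<a_M\}$, where $M=2^m$. The receiver observes $Y=X+Z$, where $Z$ is independent zero-mean Gaussian noise of variance $1/(2\rho)$ and $0<\rho<\infty$. Normalizing the energy of $\mathcal S$ only multiplies $\rho$ by a constant, so we omit the normalization and call $\rho$ the SNR.

As in [1], a bit position is described by its *pattern* $\boldsymbol p\in\mathcal B^M$, where $p_k$ is the bit carried by $a_k$. The pattern splits $\mathcal S$ into sets $\mathcal S_0$ and $\mathcal S_1$ of size $M/2$. We write $\mathrm{refl}(\boldsymbol p)$ for the reversed pattern and $\mathrm{inv}(\boldsymbol p)$ for the complemented pattern. A constellation is *symmetric* if it is invariant under reflection about some point.

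### B. L-values

Let $q_b(y)=\sum_{x\in\mathcal S_b}e^{-\rho(y-x)^2}$. The exact and max-log L-values are

$$
l^{\rm ex}(y)=\log\frac{q_1(y)}{q_0(y)},\qquad
l^{\rm ml}(y)=\rho\Big[\min_{x\in\mathcal S_0}(y-x)^2-\min_{x\in\mathcal S_1}(y-x)^2\Big].
$$

Let $f(l|b)$ be the density of $l^{\rm ml}(Y)$ given that the bit equals $b$. The *correction function* is

$$
g(l)=\log\frac{f(l|1)}{f(l|0)},
$$

defined almost everywhere on the range of $l^{\rm ml}$. Two correction functions *agree* if they are equal almost everywhere on the intersection of the two ranges. The bit channel is *output-symmetric* if $f(l|b)=f(-l|\bar b)$.

### C. Information Rates

Let $L_j=l_j^{\rm ml}(Y)$ be the max-log L-value of position $j$. Let $J$ be uniform on $[m]$ and let $T$ be a uniform bit, independent of each other and of the transmission. Put

$$
B=B_J,\qquad L=L_J,\qquad \tilde B=B\oplus T,\qquad \tilde L=(-1)^TL .
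$$

All rates below are normalized by $m$. The BICM MIs for exact and max-log L-values are

$$
R_{\rm ex}=I(B;Y|J),\qquad R_{\rm ml}=I(B;L|J).
$$

Symmetrization, mixing, and both together turn $R_{\rm ml}$ into

$$
R_{\rm sym}=I(\tilde B;\tilde L|J),\qquad R_{\rm mix}=I(B;L),\qquad R_{\rm sm}=I(\tilde B;\tilde L),
$$

respectively. With $\Phi_j(s)=\mathrm E\log_2(1+e^{-s\check B_jL_j})$, the harmonized GMI and the BICM GMI are

$$
R_{\rm harm}=1-\mathrm E\inf_{s\ge0}\Phi_J(s),\qquad
R_{\rm gmi}=1-\inf_{s\ge0}\mathrm E\,\Phi_J(s).
$$

The GMI of a binary channel is at most its MI. Symmetrization preserves each bit-level GMI, and mixing preserves the BICM GMI [1, Ths. 3 and 4]. Together with data processing, these facts give

$$
1\ge R_{\rm ex}\ge R_{\rm ml}\ge \{R_{\rm sym},R_{\rm mix}\}\ge R_{\rm sm}\ge R_{\rm gmi}\ge0, \tag{1}
$$

$$
1\ge R_{\rm ex}\ge R_{\rm ml}\ge R_{\rm sym}\ge R_{\rm harm}\ge R_{\rm gmi}\ge0. \tag{2}
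$$

In (1), each rate in braces satisfies both adjacent inequalities.

We also use the following criterion [1, Th. 5]. Suppose that one of finitely many binary-input channels is selected at random, independently of the input and with positive probabilities. Hiding the selection from the receiver preserves the MI if and only if the correction functions of the channels agree pairwise.

## III. Bit-Level Analysis

### A. What the Correction Function Determines

We begin by showing that the exact L-value determines the labeled constellation. Comparing a constellation with its mirror image recovers [1, Lemma 1].

**Lemma 1.** *Let $(\mathcal S_0,\mathcal S_1)$ and $(\mathcal S_0',\mathcal S_1')$ each be a pair of disjoint, nonempty, finite subsets of $\mathbb R$. If their exact L-values at a common SNR coincide on $\mathbb R$, then $\mathcal S_0=\mathcal S_0'$ and $\mathcal S_1=\mathcal S_1'$.*

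*Proof:* Put $A_b(y)=\sum_{x\in\mathcal S_b}e^{2\rho xy-\rho x^2}$, and define $A_b'$ likewise. The hypothesis is $A_1A_0'=A_1'A_0$. The product of the terms belonging to two points $x$ and $x'$ determines $x+x'$ and $x^2+x'^2$. It therefore determines the multiset $\{x,x'\}$.

Let $x_b=\max\mathcal S_b$ and $x_b'=\max\mathcal S_b'$. The dominant terms as $y\to\infty$ give $\{x_1,x_0'\}=\{x_1',x_0\}$. Since $x_1\ne x_0$, we have $x_b=x_b'$ for both $b$.

The differences $D_b=A_b-A_b'$ satisfy $D_1A_0=A_1D_0$, so either both vanish identically or neither does. Suppose that neither does. Let $z_b$ be the largest point lying in exactly one of $\mathcal S_b$ and $\mathcal S_b'$, so that $z_b<x_b$. The dominant terms now give $\{z_1,x_0\}=\{x_1,z_0\}$. This is impossible, because $x_1$ equals neither $z_1$ nor $x_0$. ∎

The correction function is harder to work with, since several observations with different slopes can produce the same max-log value. The following lemma is sufficient for our purposes.

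**Lemma 2.** *Let $\boldsymbol p$ and $\boldsymbol p'$ be patterns on the same constellation, with $M\ge4$. If their correction functions agree at some SNR, then $\{p_1,p_M\}=\{p_1',p_M'\}$. If in addition $p_1\ne p_M$, then either $\boldsymbol p'=\boldsymbol p$, or the constellation is symmetric and $\boldsymbol p'=\mathrm{refl}(\boldsymbol p)$.*

*Proof:* See Appendix A. ∎

### B. Symmetrization

**Theorem 1.** *For any one-dimensional constellation with $M\ge4$, any pattern $\boldsymbol p$, and any SNR, the following are equivalent.*

1. *Symmetrization preserves the MI of the max-log bit channel.*
2. *The constellation is symmetric and $\mathrm{refl}(\boldsymbol p)=\mathrm{inv}(\boldsymbol p)$.*
3. *The max-log bit channel is output-symmetric.*

*Proof:* Symmetrization hides a random choice between the channels $f(l|b)$ and $f(-l|\bar b)$. The second is the max-log channel of $\mathrm{inv}(\boldsymbol p)$. Under 1), the correction functions of $\boldsymbol p$ and $\mathrm{inv}(\boldsymbol p)$ therefore agree. Lemma 2 gives $\{p_1,p_M\}=\{\bar p_1,\bar p_M\}$, so $p_1\ne p_M$. Since $\mathrm{inv}(\boldsymbol p)\ne\boldsymbol p$, the second part of the lemma gives 2).

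Under 2), reflection about the center of the constellation exchanges $\mathcal S_0$ and $\mathcal S_1$ and negates the L-value. This gives 3). Under 3), symmetrization leaves the channel unchanged, which gives 1). ∎

For the binary reflected Gray code, for example, symmetrization is lossy in every position except possibly the first.

## IV. BICM Analysis

### A. Mixing

**Theorem 2.** *For any one-dimensional constellation with $M\ge4$, any labeling, and any SNR, we have $R_{\rm mix}<R_{\rm ml}$.*

*Proof:* Suppose that equality holds, so that all $m$ correction functions agree pairwise. The labels of $a_1$ and $a_M$ differ in some position. Let $\boldsymbol p$ be its pattern. By Lemma 2, every pattern of the labeling is $\boldsymbol p$ or $\mathrm{refl}(\boldsymbol p)$.

Since the label bits are independent, no two patterns of a labeling are equal or complementary. Hence $m=2$, and the patterns are $\boldsymbol p$ and $\mathrm{refl}(\boldsymbol p)$. But the patterns of length four with different end bits are $0011$, $0101$, $1010$, and $1100$. Each is complementary to its reflection, a contradiction. ∎

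The single lossless case of [1] thus survives neither operation.

**Corollary 1.** *Under the assumptions of Theorem 2, each of $R_{\rm sym}$, $R_{\rm mix}$, $R_{\rm sm}$, $R_{\rm harm}$, and $R_{\rm gmi}$ is strictly smaller than $R_{\rm ex}$.*

*Proof:* By (1), (2), and Theorem 2, it suffices to consider $R_{\rm sym}$. By [1, Cor. 1], $R_{\rm ml}<R_{\rm ex}$ except for symmetric 4-PAM with a Gray labeling. Such a labeling contains $0110$ or $1001$, so Theorem 1 gives $R_{\rm sym}<R_{\rm ml}$. ∎

### B. Attainable Rates

We now determine how large the gaps in (1) and (2) can be. Fix a family of rates and an integer $K\ge1$. Call the vectors $\boldsymbol r^{(1)},\dots,\boldsymbol r^{(K)}$ *jointly attainable* if, for each $m$, there exist a labeled one-dimensional constellation of $2^m$ points and SNRs $\rho_1<\dots<\rho_K$ such that the rate vector at $\rho_k$ tends to $\boldsymbol r^{(k)}$ as $m\to\infty$, for every $k$. The SNRs may depend on $m$.

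**Theorem 3.** *Consider either the six rates in (1) or the five rates in (2). The vectors $\boldsymbol r^{(1)},\dots,\boldsymbol r^{(K)}$ are jointly attainable if and only if each satisfies the corresponding inequalities and*

$$
r_{\rm ex}^{(1)}\le\dots\le r_{\rm ex}^{(K)} .
$$

The proof shows that max-log L-values can imitate a simple class of artificial channels. A *model* is a finite list of classes with weights $w_i>0$ that sum to one. Class $i$ has a function $\lambda_i:\mathcal B^2\to\mathbb R\setminus\{0\}$ and is of one of two kinds:

- *visible*, meaning that $\lambda_i(0,u)$ and $\lambda_i(1,u)$ have opposite signs for each $u$;
- *hidden*, meaning that $\lambda_i(0,u)=\lambda_i(1,u)$ for each $u$.

For a uniform input bit $B$, class $i$ outputs

$$
V=\lambda_i(B,U)\,|N|, \tag{3}
$$

where $N$ is an independent standard Gaussian variable and $U$ is the indicator of $N>0$. The six max-log rates of a model are defined as in Section II-C, with $V$ in place of $L$ and $\Pr(J=i)=w_i$. Its rate $R_{\rm ex}$ is defined as the total weight of the visible classes.

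**Lemma 3.** *Given $K$ models with nondecreasing $R_{\rm ex}$, their vectors of all seven rates are jointly attainable.*

*Proof:* See Appendix B. ∎

In the construction, the points form clusters that are much narrower than the noise and much farther apart than it. The exact L-values respond to the bulk of a cluster. The observation almost always falls outside the cluster, however, so the max-log L-values are set by a few points at its ends. These points are rarely transmitted, and their labels and positions can be used to encode $\lambda_i$. Nesting the clusters handles several SNRs.

*Proof of Theorem 3:* The conditions are necessary by (1), (2), and the fact that the channel at a lower SNR is a degraded version of the channel at a higher one.

For sufficiency, by Lemma 3 and a diagonal argument, it is enough to approximate each target vector by a model while keeping $R_{\rm ex}$ nondecreasing in $k$. We use the types in Table I with a parameter $\Gamma\to\infty$. Each type consists of two classes of equal weight, indexed by $\pi\in\mathcal B$. Type 0 is hidden and all others are visible.

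**Table I.** The eight types and their limiting MIs.

| Type | $\lambda(b,u)$ | ex | ml | sym | mix | sm |
|---|---|---|---|---|---|---|
| 0 | $\check u$ | 0 | 0 | 0 | 0 | 0 |
| 1 | $\check b\,\check u$ | 1 | 0 | 0 | 0 | 0 |
| 2 | $\check b\,\check u\,\Gamma^{b\oplus\pi}$ | 1 | 1 | 0 | 0 | 0 |
| 3 | $\check b\,\check\pi$ | 1 | 1 | 1 | 0 | 0 |
| 4 | $\check b\,\check u\,\Gamma^{b}$ | 1 | 1 | 0 | 1 | 0 |
| 5 | $\check b\,\check\pi\,\Gamma^{b}$ | 1 | 1 | 1 | 1 | 0 |
| 6 | $-\check b$ | 1 | 1 | 1 | 1 | 1 |
| 7 | $\check b$ | 1 | 1 | 1 | 1 | 1 |

All magnitudes $|\lambda|$ below are integer powers of $\Gamma$. The factor $|N|$ in (3) is independent of $(B,U)$, and rounding $\log_\Gamma|V|$ recovers the exponent with probability tending to one. By data processing and Fano's inequality, the limiting MIs can therefore be computed with $\lambda$ itself as the output.

To verify the table, note that mixing hides $\pi$, and that the symmetrized output given $\tilde B=b$ is distributed as $\check b\,\check B\lambda(B,U)$. In types 2, 4, and 5, the magnitude reveals $B$ when $\pi$ is known. It still does so after mixing in types 4 and 5. In types 3, 5, 6, and 7, the sign reveals the input when $\pi$ is known, with or without symmetrization. It still does so after mixing in types 6 and 7. In every other case, the output is independent of the input.

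*The family (1).* Any vector $\boldsymbol r$ satisfying (1) is a convex combination of zero-one vectors satisfying (1). Indeed, $\boldsymbol r=\int_0^1\mathbb 1\{\boldsymbol r>\theta\}\,d\theta$ componentwise, which is the usual decomposition of an order polytope [14]. There are eight such zero-one vectors. They are the rows of Table I, extended by a gmi entry equal to one for type 7 and zero otherwise.

Let $\omega_\nu$ be the coefficient of row $\nu$. Give type $\nu$ the weight $\omega_\nu$, and multiply its function by $\Gamma^{2\nu}$. The magnitude now identifies the type, which is independent of the input. Thus all five MIs tend to the required weighted averages, and $R_{\rm ex}=r_{\rm ex}$ exactly.

For each of the types 0 to 6, the mean of $\check BV$, averaged over $\pi$, is nonpositive. By Jensen's inequality, the average of $\Phi(s)$ over such a type is at least one for every $s\ge0$. Hence $R_{\rm gmi}\le\omega_7$. At $s=\Gamma^{-13}$, these averages tend to one, while $\Phi(s)\to0$ for type 7. Therefore $R_{\rm gmi}\to\omega_7=r_{\rm gmi}$.

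*The family (2).* Take the unscaled types 0, 1, 4, 6, and 7 with the respective weights

$$
1-r_{\rm ex},\quad r_{\rm ex}-r_{\rm ml},\quad r_{\rm ml}-r_{\rm sym},\quad r_{\rm sym}-r_{\rm harm},\quad r_{\rm harm}-r_{\rm gmi},
$$

and a class $\lambda=\check b\,\Gamma^6$ of weight $r_{\rm gmi}$. Multiply all weights by $1-1/\Gamma$, and add a class $\lambda=-\check b\,\Gamma^4$ of weight $1/\Gamma$. Then $R_{\rm ex}$ is an increasing function of $r_{\rm ex}$, and the three MIs in (2) have the required limits.

The bit-level GMI equals one when $\lambda$ is a positive multiple of $\check b$. For the other classes it is zero, by Jensen's inequality. Hence $R_{\rm harm}\to r_{\rm harm}$.

If $s>\Gamma^{-2}$, the added class alone contributes at least $\Gamma\,\mathrm E|N|$ to $\mathrm E\,\Phi_J(s)$, which exceeds one for large $\Gamma$. If $s\le\Gamma^{-2}$, every unscaled class has $\Phi(s)\ge1-O(1/\Gamma)$, and the added class has $\Phi(s)\ge1$. Thus $R_{\rm gmi}\le r_{\rm gmi}+O(1/\Gamma)$. The choice $s=\Gamma^{-5}$ attains $r_{\rm gmi}$ in the limit. ∎

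**Remark 1.** The two families cannot be merged using order relations alone. The average probability that $\check B_jL_j\le0$ is at most $1-R_{\rm harm}$. Fano's inequality then gives $R_{\rm sm}\ge1-H_2(1-R_{\rm harm})$ whenever $R_{\rm harm}\ge1/2$.

## V. Examples

Choosing zero-one vectors in Theorem 3 gives the following extreme cases.

**Corollary 2.** *Fix $\varepsilon>0$ and $K\ge2$. For all sufficiently large $m$, each of the following holds for some labeled one-dimensional constellation at suitable SNRs.*

1. *$R_{\rm mix}>1-\varepsilon$ and $R_{\rm sym}<\varepsilon$.*
2. *$R_{\rm sym}>1-\varepsilon$ and $R_{\rm mix}<\varepsilon$.*
3. *Both $R_{\rm sym}$ and $R_{\rm mix}$ exceed $1-\varepsilon$, but $R_{\rm sm}<\varepsilon$.*
4. *$R_{\rm harm}>1-\varepsilon$ and $R_{\rm gmi}<\varepsilon$.*
5. *Along $\rho_1<\dots<\rho_K$, all six max-log rates exceed $1-\varepsilon$ for odd $k$ and are below $\varepsilon$ for even $k$.*

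In cases 1) to 3), the max-log approximation loses less than $\varepsilon m$ bits, and the subsequent processing removes almost everything that remains. In case 4), the harmonized GMI, which the unmodified BICM decoder achieves [1, Th. 2], improves on the BICM GMI by almost the full $m$ bits.

Case 5) concerns the observation in [1, Sec. VI] that the rates increase strictly with the SNR, which is used there to express losses in decibels. This property does not extend to all constellations. At the bit level, strict monotonicity already fails for equally spaced 8-PAM.

**Remark 2.** Let $\mathcal S_1=\{-7,1,3,5\}$ and $\mathcal S_0=\{-5,-3,-1,7\}$, and let $B$ be the corresponding bit. Then $l^{\rm ml}(y)/(2\rho)=-2y+\psi(y)$, where $\psi$ is bounded and does not depend on $\rho$. As $\rho\to0$, the laws of $Y$ given $B=0$ and $B=1$ merge in total variation. Consequently,

$$
\mathrm E\{\check B\,l^{\rm ml}(Y)\}/(2\rho)\to-2\,\mathrm E\{\check BX\}=-1 .
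$$

By Jensen's inequality, the GMI of this pattern is zero at all sufficiently low SNRs.

## VI. Conclusions

For one-dimensional constellations with at least four equiprobable points, mixing max-log L-values always loses information. Symmetrizing them loses information whenever it changes the channel. Over all such constellations, each of the systems (1) and (2) describes its attainable normalized rates completely in the limit of large $m$.

Two questions remain. Theorem 3 relies on points spaced at very different scales, so it does not determine the attainable rates for equally spaced PAM. Also, [1] suggests that any two nonequivalent patterns have different correction functions. Lemma 2 proves this unless all four end bits of the two patterns are equal. We have not settled that case, which is not needed for Theorems 1 and 2.

## Appendix A: Proof of Lemma 2

A *piece* is a maximal interval on which the nearest points $x_0\in\mathcal S_0$ and $x_1\in\mathcal S_1$ are constant. On a piece, the normalized L-value $t=l^{\rm ml}(y)/(2\rho)$ equals $d(y-c)$, with slope $d=x_1-x_0\ne0$ and $c=(x_0+x_1)/2$.

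Let $I$ be an open interval in the range of $t$ that avoids the finitely many values taken at endpoints of pieces. Call a piece *active* if its image contains $I$. On $I$, the conditional density of $t$ given the bit $b$ is, up to a constant independent of $b$,

$$
F_b(t)=\sum_{k\text{ active}}\frac1{|d_k|}\,q_b\Big(c_k+\frac t{d_k}\Big). \tag{4}
$$

The function $G=\log(F_1/F_0)$ is real analytic on all of $\mathbb R$ and equals $g(2\rho t)$ on $I$. We call it the *continuation from $I$*. If two correction functions agree, then their continuations from any common interval coincide on $\mathbb R$. Primes refer to $\boldsymbol p'$ throughout.

### A. The End Bits

If $p_1=p_M=0$, the range of $t$ is a half-line extending from $-\infty$ to a positive number. Also, $q_1(y)/q_0(y)\to0$ as $|y|\to\infty$. By (4), every continuation tends to $-\infty$ in both directions.

If $p_1=p_M=1$, the range extends from a negative number to $+\infty$, and every continuation tends to $+\infty$ in both directions.

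If $p_1\ne p_M$, the range is $\mathbb R$. On an interval sufficiently far out on either side, only one unbounded piece is active. The continuation from such an interval tends to $+\infty$ as $t\to+\infty$ and to $-\infty$ as $t\to-\infty$.

Any two of these three cases have a common interval from which the continuations behave differently. Hence $\{p_1,p_M\}=\{p_1',p_M'\}$.

### B. An Affine Relation

Now assume $p_1\ne p_M$. Reflecting a labeled constellation does not change its bit channel. We reflect each of the two labeled constellations, if necessary, so that its rightmost point carries a one. The underlying point sets are then equal or mirror images, with the same width $W=a_M-a_1$.

The two unbounded pieces have parameters

$$
d_+=a_M-\max\mathcal S_0,\quad c_+=a_M-\tfrac12d_+,\qquad
d_-=\min\mathcal S_1-a_1,\quad c_-=a_1+\tfrac12d_- .
$$

Both slopes are positive, and

$$
l^{\rm ex}(y)=2\rho d_\pm(y-c_\pm)+o(1),\qquad y\to\pm\infty. \tag{5}
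$$

The continuations from large positive $t$ give $l^{\rm ex}(c_++t/d_+)=l'^{\,\rm ex}(c_+'+t/d_+')$ for all $t$. Equivalently,

$$
l^{\rm ex}(y)=l'^{\,\rm ex}(\alpha y+\beta),\qquad \alpha=d_+/d_+',\quad \beta=c_+'-\alpha c_+ .
$$

If $\alpha=1$, Lemma 1 shows that the two labeled constellations are translates of each other. Undoing the reflections gives the conclusion of Lemma 2. It remains to exclude $\alpha\ne1$. After exchanging the patterns if necessary, we may assume $\alpha>1$.

Letting $y\to-\infty$ and using (5) gives $d_-=\alpha d_-'$ and $c_-'=\alpha c_-+\beta$. Put $\mu=(d_++d_-)/2$. The relation $c_+'-c_-'=\alpha(c_+-c_-)$ becomes

$$
W-\mu/\alpha=\alpha(W-\mu).
$$

Dividing by $\alpha-1$ gives $W=\mu(1+1/\alpha)<2\mu$. Since $2\mu=W+\min\mathcal S_1-\max\mathcal S_0$, all of $\mathcal S_1$ lies to the right of $\mathcal S_0$. Thus $\boldsymbol p=[0,\dots,0,1,\dots,1]$.

### C. The Remaining Pattern

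Let $\delta$ and $\delta'$ be the gaps between the two rightmost points of the two constellations. We may assume $\delta\le\delta'$. Otherwise the point sets are mirror images, and we reflect both and complement both patterns. This replaces each $g(l)$ by $-g(-l)$, preserves $\alpha$ and the form of $\boldsymbol p$, and exchanges $\delta$ with $\delta'$.

Since $d_+>d_+'\ge\delta'\ge\delta$, the interval

$$
\Big(\tfrac12d_+'(d_+'-\delta'),\ \tfrac12d_+(d_+-\delta)\Big) \tag{6}
$$

is nonempty and contains only positive numbers. We compare the continuations from a subinterval $I$ that is admissible for both patterns.

For $\boldsymbol p$, the value $t$ is strictly increasing in $y$ and reaches the right endpoint of (6) at $y=a_M-\delta/2$. Exactly one piece is therefore active on $I$. Its nearest point in $\mathcal S_0$ is $\max\mathcal S_0$. Its nearest point in $\mathcal S_1$ is not $a_M$, because $a_{M-1}\in\mathcal S_1$. Its slope thus satisfies $0<d<d_+$, and (5) gives

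$$
\lim_{t\to\infty}\frac{G(t)}{2\rho t}=\frac{d_+}{d}>1. \tag{7}
$$

For $\boldsymbol p'$, the rightmost piece contains all $y>a_M'-\delta'/2$. Its image contains everything to the right of the left endpoint of (6), so it is active on $I$.

As $t\to\infty$, a piece of slope $d_k$ contributes $\exp(-\rho t^2/d_k^2+O(t))$ to each $F_b'$. The terms with $|d_k|<d_+'$ are therefore $o(F_0'(t))$. For a term with $d_k\le-d_+'$, the ratio $q_1'/q_0'$ tends to zero. For a term with $d_k\ge d_+'$, this ratio is $O(e^{2\rho t})$ by (5). It follows that $G'(t)\le2\rho t+O(1)$, which contradicts (7). ∎

## Appendix B: Proof of Lemma 3

### A. Labels

For large $m$, let $\kappa=\lceil\log_2(2Km(m+2))\rceil$ and $n=m-\kappa$. A label consists of an $n$-bit prefix and a $\kappa$-bit suffix. Put $n_k=\lfloor nR_{\rm ex}^{(k)}\rfloor$, so that $n_1\le\dots\le n_K$.

For each model $k$, assign the positions $j\le n_k$ to its visible classes and the positions $n_k<j\le n$ to its hidden classes, so that a class of weight $w$ receives $wn+O(1)$ positions. Let $\lambda_{k,j}$ be the function assigned to position $j$. Let $\Lambda\ge1$ bound all values $|\lambda|$ in the $K$ models.

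Choose $2K(n+2)$ distinct suffixes $\boldsymbol c(k,u,i)$, for $k\in[K]$, $u\in\mathcal B$, and $0\le i\le n+1$, such that $\boldsymbol c(k,u,n+1)$ is the complement of $\boldsymbol c(k,u,0)$.

There is one *cell* of level $k$ for each $\boldsymbol v\in\mathcal B^{n_k}$. Set $v_j=0$ for $j>n_k$. For each side $u\in\mathcal B$ of the cell, define $\boldsymbol h\in\mathcal B^n$ by $h_j=1$ if and only if $\lambda_{k,j}(v_j,u)>0$. This side receives $n+2$ *guards*, labeled as follows:

- guard $0$ has the label $(\boldsymbol h,\boldsymbol c(k,u,0))$;
- guard $i\in[n]$ has the label $(\boldsymbol h\oplus\boldsymbol e_i,\boldsymbol c(k,u,i))$;
- guard $n+1$ has the label $(\bar{\boldsymbol h},\boldsymbol c(k,u,n+1))$.

All guard labels are distinct. Indeed, the suffix determines $(k,u,i)$, the prefix then determines $\boldsymbol h$, and $\boldsymbol h$ determines $\boldsymbol v$ because the first $n_k$ positions are visible.

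The guards use a fraction of at most $2K(n+2)2^{-\kappa}\le1/m$ of all labels. We call the remaining labels, and the points that will carry them, *ordinary*.

### B. Points

Take $0<\eta<1/(7\Lambda m)$ small enough that, for every $k$, $\boldsymbol v$, and $u$, the numbers $|\lambda_{k,i}(v_i,u)|+i\eta$, $i\in[n]$, are distinct. We build the levels in the order $k=1,\dots,K$.

First choose distinct centers for the cells of level $k$. For $k=1$ they lie in $(0,1)$. For $k>1$, each lies in the open middle seventh of its parent, which is the cell of level $k-1$ indexed by its first $n_{k-1}$ bits. Let $\Delta_k>0$ be a lower bound on the pairwise distances among these centers and all guards of earlier levels.

Each cell of level $k$ is a closed interval of length $7\Lambda\eta\sigma_k$ about its center. Choose $\sigma_k>0$, smaller than $\sigma_{k-1}$ if $k>1$, and so small that the following conditions hold:

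- every cell lies in the open interval prescribed for its center;
- the cell length is at most $\Delta_k/10$;
- with $Z=\sigma_kN$,

$$
\mathrm E\Big\{\Big(1+\frac{(1+|Z|)^2}{\eta\sigma_k^2}\Big)\mathbb 1\{|Z|>\Delta_k/10\}\Big\}\le\eta. \tag{8}
$$

The last condition holds for small $\sigma_k$ by the Gaussian tail bound.

Side $0$ of a cell is its left end and side $1$ is its right end. Measuring depth inward from side $u$, place guard $0$ at depth zero, guard $i\in[n]$ at depth

$$
\tau_i=\big(|\lambda_{k,i}(v_i,u)|+i\eta\big)\,\eta\sigma_k,
$$

and guard $n+1$ at depth $2\Lambda\eta\sigma_k$. These depths are distinct, guard $n+1$ is the deepest, and none reaches the middle seventh.

Finally, place each ordinary label at its own point in the middle seventh of the cell of level $K$ indexed by its first $n_K$ bits. This gives $2^m$ distinct labeled points in $(0,1)$. Set $\rho_k=1/(2\sigma_k^2)$.

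### C. Mutual Informations

Fix $k$, write $\sigma=\sigma_k$, and put $V_j=L_j/\eta$. This common scaling changes none of the rates. Let $\mathcal A$ be the event $|Z|\le\Delta_k/10$. By (8), it has probability at least $1-\eta$.

Every point either lies in a cell of level $k$ or is a guard of an earlier level. On $\mathcal A$, the choice of $\Delta_k$ gives the following two facts.

- **(F1)** If $X$ lies in a cell of level $k$, then every point of that cell is closer to $Y$ than every constellation point outside it.
- **(F2)** If $X$ is a guard of an earlier level, then $X$ is the point closest to $Y$.

Condition on an ordinary point $X=x$, and let $\boldsymbol v$ index its cell of level $k$. Then $B_j=v_j$ for $j\le n_k$. Suppose that $\mathcal A$ occurs and $|N|>7\Lambda\eta$. The observation then lies beyond side $U$ of the cell, at distance $z=\sigma(|N|-\theta)$. Here $\theta\in[0,7\Lambda\eta]$ depends only on $x$ and $U$.

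The closest point is guard $0$ of that side. For $j\le n$, the closest point with the opposite $j$th bit is guard $j$. Thus $|L_j|=((z+\tau_j)^2-z^2)/(2\sigma^2)$, and

$$
V_j=\operatorname{sign}(\lambda)\,(|\lambda|+j\eta)\Big(|N|-\theta+\frac{\tau_j}{2\sigma}\Big),\qquad
\lambda=\lambda_{k,j}(B_j,U). \tag{9}
$$

This also holds for hidden positions, since their functions do not depend on the bit.

Keep $m$ fixed and let $\eta\to0$. The event on which (9) holds has probability tending to one. For each value of $U$, the right side of (9) is an affine function of $|N|$ whose coefficients tend to those of $V_j^*=\lambda_{k,j}(B_j,U)|N|$, uniformly in $x$. Since $|N|$ has a density, the conditional laws of $V_j$ and $V_j^*$ approach each other in total variation. The same holds for $Y$ and $Y^*$, where $Y^*$ is $Z$ plus the center of the cell indexed by $(B_1,\dots,B_{n_k})$.

Choose $\eta=\eta(m)$ so that these distances are at most $1/m$ for all $k$, all $j\le n$, and all ordinary $x$. Guards are transmitted with probability at most $1/m$. Hence, for $j\le n$,

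$$
d_{\rm TV}\big((B_j,V_j),(B_j,V_j^*)\big)\le\frac2m,\qquad
d_{\rm TV}\big((B_j,Y),(B_j,Y^*)\big)\le\frac2m. \tag{10}
$$

If two joint laws with a uniform binary input are within total variation $\epsilon\le1/2$, their MIs differ by at most $\epsilon+H_2(\epsilon)$. To see this, couple them optimally and condition both conditional entropies on whether the two pairs coincide. Neither symmetrization nor mixing increases total variation, and the suffix positions have total weight $\kappa/m\to0$. Therefore $R_{\rm ml}$, $R_{\rm sym}$, $R_{\rm mix}$, and $R_{\rm sm}$ tend to their values in model $k$.

For $j>n_k$, the bit $B_j$ is independent of $Y^*$. For $j\le n_k$, it can be read from the center closest to $Y^*$, with error probability at most $\eta$. By (10) and Fano's inequality, $R_{\rm ex}=n_k/m+o(1)$, as required.

### D. Generalized Mutual Informations

The GMI is sensitive to rare large L-values of the wrong sign, so (10) alone is not enough. We bound these values for every $j\in[m]$.

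Guards $0$ and $n+1$ have complementary labels, so every cell contains both values of every bit. In case (F1), both nearest points $x_0$ and $x_1$ lie in the cell of $X$. Since $|L_j|=|x_1-x_0|\,|Y-(x_0+x_1)/2|/\sigma^2$, we obtain $|V_j|\le7\Lambda(|N|+1)$. In case (F2), $\check B_jV_j\ge0$. Outside $\mathcal A$, we have $|V_j|\le(1+|Z|)^2/(\eta\sigma^2)$, because all points lie in $(0,1)$. By (8),

$$
\max(-\check B_jV_j,0)\le7\Lambda(|N|+1)+\xi,\qquad \xi\ge0,\quad \mathrm E\,\xi\le1/m. \tag{11}
$$

Define $\Phi_j$ using $V_j$ in place of $L_j$, and fix $s\ge0$. We have $0\le\log_2(1+e^{-sx})\le1+2s\max(-x,0)$, so (11) provides uniform integrability as $m\to\infty$. By (10), $\Phi_j(s)$ tends to its value in the assigned class, uniformly over $j\le n$. It remains bounded for $j>n$. Thus $\mathrm E\,\Phi_J(s)$ also tends to its value in the model.

It remains to pass to the infima. Suppose that nonnegative convex functions $\Phi^{(m)}$, with $\Phi^{(m)}(0)=1$, converge pointwise to $\Phi^*(s)=\mathrm E\log_2(1+e^{-sQ})$, where $Q$ is integrable and almost surely nonzero. Clearly $\limsup_m\inf_s\Phi^{(m)}\le\inf_s\Phi^*$.

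If $Q>0$ almost surely, then $\inf_s\Phi^*=0$, and the infima converge. Otherwise, $\Phi^*(s_0)>1$ for some $s_0$, and convexity confines all the infima to $[0,s_0]$ for large $m$. Convex functions that converge pointwise to a continuous function on a compact interval converge uniformly there, so the infima again converge.

Applying this along any sequence of positions in a given class proves the convergence of $R_{\rm harm}$. Applying it to $\mathrm E\,\Phi_J$ proves the convergence of $R_{\rm gmi}$. ∎
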